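\documentclass[12pt]{article}

\usepackage{a4,amsmath,amsfonts,amssymb}

\newenvironment{proof}
{\noindent{\bf Proof\ }}{{\hfill $\Box$}\par\vskip2\parsep}

\newcommand{\ep}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\pr}{\mathbb P}
\newcommand{\re}{\mathbb R}
\newcommand{\vc}[1]{{\mathbf{#1}}}
\newcommand{\Sn}{{\mathcal S}_n(t)}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Entropy and Poincar\'e's Observation\\ without a local limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Take a random point on the surface $f(x_1)+\dots+f(x_n)=nt$. For a class of
functions $f$, Johnson bounded the relative entropy between its first $k$
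coordinates and a Gibbs distribution, using a foliation of the space and a local
limit theorem with a rate. We give a short proof of the same inequality which uses
no Fourier analysis and no normal approximation. The density of a centred sum $T$
is compared instead with the function $x\mapsto\ep[T\,\I(T>x)]$, which is largest
at zero. As in the original proof, the constant depends on $f$ and $t$, the
dimension $n$ exceeds a threshold, and the energy of $n-k$ independent Gibbs
variables must have a bounded density. We show that the inequality can fail if
any of these restrictions is dropped.
\end{abstract}

\section{Notation and Main Result}

Johnson \cite{johnson} studies a random point on a level surface of an additive
Hamiltonian, and bounds the Kullback--Leibler distance from its first $k$
coordinates to a product of Gibbs densities. This extends the total variation
bounds of Diaconis and Freedman \cite{df87} for the sphere (Poincar\'e's
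Observation) and the simplex. His proof lifts the density from the surface to the
whole space through a foliation, and then applies a local limit theorem with an
error term. In this paper we give a proof which needs neither step. Its main tools
are the inequalities of Jensen and Cauchy--Schwarz.

We keep the notation of \cite{johnson}. For $f:\re\to[0,\infty]$ and $c,t>0$, put
$$ R_n(\vc{x})=\sum_{i=1}^n f(x_i),\qquad \Sn=\{\vc{x}:R_n(\vc{x})=nt\},\qquad
g_{n,c}(\vc{x})=\frac{e^{-cR_n(\vc{x})}}{Z_c^n},$$
where $Z_c=\int e^{-cf(x)}dx$. If $X$ has density $g_{1,c}$, let $w_1$ be the
density of $Y=f(X)$. Let $w_m$ be its $m$-fold convolution, defined at each point
by the convolution integral, so that $w_m$ is the density of $R_m$ under
$g_{m,c}$. We call a density bounded if it is essentially bounded, and write
$D(p\|h)=\int p\log(p/h)$.

Densities on $\Sn$ are taken with respect to surface measure. The microcanonical
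density $h_{n,t}$ is the probability density proportional to $1/|\nabla R_n|$.
This is the density defined in Section 3 of \cite{johnson}, whose Jacobian
$A_{n,t}(nt,\cdot)$ equals $1/|\nabla R_n|$ by the coarea formula. If $\vc{X}$
has density $p$ on $\Sn$, then $p_{n,k,t}$ denotes the density of
$\pi_{n,k}\vc{X}=(X_1,\dots,X_k)$.

\begin{example}\label{eg:basic}
In the two cases of Diaconis and Freedman, $h_{n,t}$ is uniform.
\begin{enumerate}
\item For $f(x)=x^2$ the surface is a sphere. Here $w_m$ is a gamma density of
shape $m/2$, which is bounded exactly when $m\geq2$.
\item For $f(x)=x$ on $[0,\infty)$, with $f=\infty$ elsewhere, the surface is a
simplex. Here $w_m$ is a gamma density of shape $m$, which is always bounded.
\end{enumerate}
\end{example}

The result to be proved is Theorem 1.3 of \cite{johnson}. It concerns Johnson's
class $\mathcal F$, recalled in Definition \ref{def:f}. Each $f\in\mathcal F$
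comes with an exponent $q\in(1,2)$ describing its behaviour at zero.

\begin{theorem}\label{thm:main}
Let $f\in\mathcal F$ and $t>0$, and choose $c$ so that $\ep Y=t$. There is a
constant $C=C(f,t)$ such that, if $n>C^2$, $1\leq k<n$ and $w_{n-k}$ is bounded,
then every probability density $p$ on $\Sn$ satisfies
\begin{equation}\label{eq:main}
D(p_{n,k,t}\|g_{k,c})\leq D(p\|h_{n,t})+\log\left(\frac{n}{n-k}\right)
+\frac{2}{\sqrt n/C-1}.
\end{equation}
If $f'$ is continuous on $(0,\infty)$, then $w_{n-k}$ is bounded whenever
$n-k\geq q/(q-1)$.
\end{theorem}

The statement printed in \cite{johnson} gives no range for $n$ and $k$, and writes
$C=C(f)$. The restrictions appear in its proof, in Proposition 2.1 of that paper.
There $C$ depends on the law of $Y$, and so on $t$; the quantity $\sqrt n-C$ must
be positive; and $n-k\geq r$, where the $r$th power of the characteristic function
of $Y$ is integrable. The last condition implies that $w_{n-k}$ is bounded. Thus
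Theorem \ref{thm:main} covers every case proved in \cite{johnson}, with the same
bound. Section \ref{sec:converse} shows that the printed statement is false if any
one of the three restrictions is omitted.

The theorem reduces to an upper bound on $w_{n-k}(z)/w_n(nt)$, uniform in $z$.
For this there is no need to identify the limiting shape of $w_n$. Let $T_n$ be a
sum of $n$ centred IID variables of variance $\sigma^2$. We show that $n\sigma^2$
times the density of $T_n$ stays within a constant of
$$H_n(x)=\ep[T_n\,\I(T_n>x)].$$
For $m\leq n$ and all $x$,
\begin{equation}\label{eq:key}
H_m(x)\leq \ep T_m^+\leq \ep T_n^+=H_n(0),
\end{equation}
where the first inequality holds pointwise inside the expectation and the second
is Jensen's. This takes the place of the Gaussian approximation. The normalisations
$n\sigma^2$ and $(n-k)\sigma^2$ account for the term $\log(n/(n-k))$.

The reduction to a ratio of densities goes back to Khinchin \cite{khinchin}, and
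is used in \cite{df87,df88,johnson}. The usual way to estimate the ratio is a local
limit theorem or a refinement of one; see also Carlen et al.\ \cite{carlen} and
Cancrini and Olla \cite{cancrini}. Johnston and Prochno \cite{johnston} deduce
total variation bounds for Orlicz balls from \cite{df88}. The shortest route to
(\ref{eq:main}) that we can assemble from earlier work is the reduction in Section
\ref{sec:proj} below, followed by a local limit theorem with a rate, such as
Lemma 6.1 of Bobkov and G\"otze \cite{bobkov}, which is proved by Fourier
inversion.

Our ingredients come from Stein's method, although we solve no Stein equation. The
function $H_n/(n\sigma^2)$ is the zero-bias density of Goldstein and Reinert
\cite{goldstein}. Its mode at zero and the identity (\ref{eq:zb}) below are among
its basic properties. Lemma \ref{lem:shift} is known: it is contained in Lemma 2.3
of Xia \cite{xia}, who combines it with the same identity to prove a central limit
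theorem in total variation. Our proof of that lemma is a continuous version of the
Cauchy--Schwarz argument of R\"ollin and Ross \cite[Theorem 3.6]{rollin}. Shift
estimates are used to prove lattice local limit theorems in \cite{barbour,rollin}.
The step we have not found in earlier work is the use of (\ref{eq:key}) to bound
the ratio directly. Everything needed for Theorem \ref{thm:main} is proved below.

\section{Densities of Sums and the Class of Functions}

Let $\xi,\xi',\xi_1,\xi_2,\dots$ be IID with density $u$, mean zero, variance
$\sigma^2$ and $\ep|\xi|^3<\infty$. Write $T_n=\xi_1+\dots+\xi_n$, and let $u_n$
be the $n$-fold convolution of $u$.

\begin{proposition}\label{prop:ratio}
Suppose that $u_r$ is bounded. There is a constant $C=C(u,r)$ such that, for
$n>C^2$ and $r\leq m<n$, we have $0<u_n(0)<\infty$ and
$$\log\left(\frac{\|u_m\|_\infty}{u_n(0)}\right)\leq\log\left(\frac nm\right)
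+\frac{2}{\sqrt n/C-1}.$$
\end{proposition}

Changing $u_r$ on a null set, which affects no later $u_n$, we may suppose it
bounded everywhere. Then $M_n=\sup_x u_n(x)$ satisfies $M_n\leq M_r$ for
$n\geq r$. We first show that a shift has little effect on $u_j$.

\begin{lemma}\label{lem:shift}
There is a constant $K_1$ such that, for all $j\geq1$ and $a\in\re$,
$$\|u_j(\cdot+a)-u_j\|_1\leq K_1(1+|a|)/\sqrt j.$$
\end{lemma}
\begin{proof}
Let $0\leq v\leq u$, with $\int v=\lambda$. Put $\psi=v/u$, so that $\psi(\xi)$
lies in $[0,1]$ and has mean $\lambda$. For measurable $\varphi$ with
$|\varphi|\leq1$, symmetry and Cauchy--Schwarz give
\begin{align*}
\int\varphi\cdot(u_{j-1}*v-\lambda u_j)
&=\ep\big[\varphi(T_j)(\psi(\xi_1)-\lambda)\big]\\
&=\ep\Big[\varphi(T_j)\,\frac1j\sum_{i=1}^j(\psi(\xi_i)-\lambda)\Big]
\leq\frac1{\sqrt j},
\end{align*}
where $u_0*v$ means $v$. Hence $\|u_{j-1}*v-\lambda u_j\|_1\leq1/\sqrt j$.

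Translation is continuous in $L^1$, so there is $\delta>0$ such that
$v=\min(u,u(\cdot+a))$ has mass $\lambda\geq1/2$ whenever $|a|\leq\delta$. Both $v$
and $v(\cdot-a)$ lie below $u$. Applying the bound to each, we find that
$u_{j-1}*v$ is within $1/\sqrt j$ of both $\lambda u_j$ and $\lambda u_j(\cdot+a)$
in $L^1$. So $\|u_j(\cdot+a)-u_j\|_1\leq4/\sqrt j$ for $|a|\leq\delta$. A general
shift is made up of at most $1+|a|/\delta$ such steps.
\end{proof}

\begin{lemma}\label{lem:compare}
There is a constant $K$ such that, for all $n\geq r$ and $x\in\re$,
$$M_n\leq K/\sqrt n\qquad\mbox{and}\qquad|n\sigma^2u_n(x)-H_n(x)|\leq K.$$
\end{lemma}
\begin{proof}
Let $n>2r$, and let $U$ be an independent uniform variable on $[0,1]$. By symmetry
and $\ep\xi=0$,
\begin{equation}\label{eq:zb}
H_n(x)=n\,\ep\big[\xi\,\{\I(T_{n-1}>x-\xi)-\I(T_{n-1}>x)\}\big]
=n\,\ep\big[\xi^2u_{n-1}(x-U\xi)\big].
\end{equation}
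On the other hand, $n\sigma^2u_n(x)=n\,\ep[\xi^2u_{n-1}(x-\xi')]$. To compare the
two, write $u_{n-1}=u_i*u_j$, with $i=\lfloor n/2\rfloor\geq r$ and
$j=n-1-i\geq n/4$. Lemma \ref{lem:shift} gives
$$|u_{n-1}(y)-u_{n-1}(z)|\leq M_i\,\|u_j(\cdot+y-z)-u_j\|_1
\leq 2K_1M_i(1+|y-z|)/\sqrt n.$$
Therefore, with $K_2=2K_1\ep[\xi^2(1+|\xi|+|\xi'|)]<\infty$,
\begin{equation}\label{eq:twice}
|n\sigma^2u_n(x)-H_n(x)|\leq K_2\sqrt n\,M_{\lfloor n/2\rfloor}.
\end{equation}
We use this twice. Since $|H_n|\leq\ep|T_n|\leq\sigma\sqrt n$ and
$M_{\lfloor n/2\rfloor}\leq M_r$, it shows that $M_n=O(n^{-1/2})$. The right side
of (\ref{eq:twice}) is then bounded in $n$. Finally we enlarge $K$ to cover
$r\leq n\leq2r$, for which $u_n$ and $H_n$ are bounded functions.
\end{proof}

\begin{proof}{\bf of Proposition \ref{prop:ratio}}
Put $b=H_n(0)=\frac12\ep|T_n|$. By Lemma \ref{lem:compare} and (\ref{eq:key}),
$$m\sigma^2M_m\leq b+K\qquad\mbox{and}\qquad n\sigma^2u_n(0)\geq b-K.$$
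Since $\pr(|T_n|\leq1/(4M_n))\leq1/2$, we have $b\geq1/(16M_n)\geq\sqrt n/(16K)$.
Take $C=16K^2$, so that $b/K\geq\sqrt n/C>1$. Then $0<u_n(0)\leq M_r$, and
$$\log\left(\frac{m\,M_m}{n\,u_n(0)}\right)\leq\log\left(1+\frac{2}{b/K-1}\right)
\leq\frac2{\sqrt n/C-1}.$$
\end{proof}

It remains to check that the proposition applies to Johnson's class.

\begin{definition}\label{def:f}
A function $f:\re\to[0,\infty]$ belongs to $\mathcal F$ if:
\begin{enumerate}
\item $f(x)\to f(0)=0$ as $x\searrow0$.
\item On $(0,\infty)$ the derivative $f'$ exists and is positive. Moreover,
\begin{enumerate}
\item $f'\geq a_1$ on $(a_2,\infty)$, for some $a_1,a_2>0$;
\item $\liminf_{x\searrow0}f'(x)^q/f(x)>0$, for some $q\in(1,2)$.
\end{enumerate}
\item Either $f$ is infinite on $(-\infty,0)$, or $f$ is even. We put $\kappa=1$
in the first case and $\kappa=2$ in the second.
\end{enumerate}
\end{definition}

The inverse of $f$ on $(0,\infty)$ is increasing and everywhere differentiable,
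hence locally absolutely continuous. So $Y$ has a density, which vanishes on
$(-\infty,0]$ and is given by
\begin{equation}\label{eq:w1}
w_1(f(x))=\kappa\,g_{1,c}(x)/f'(x),\qquad x>0.
\end{equation}

\begin{lemma}\label{lem:class}
If $f\in\mathcal F$ and $c>0$, then $\ep Y^3<\infty$. If also $f'$ is continuous on
$(0,\infty)$, then $w_m$ is bounded for all $m\geq q/(q-1)$.
\end{lemma}
\begin{proof}
By 2(a), $f$ grows at least linearly, so every $Z_c$ is finite. The first claim
follows because $y^3e^{-cy}$ is at most a multiple of $e^{-cy/2}$ on $[0,\infty)$.

If $f'$ is continuous, Condition 2 bounds $1/f'$ by a multiple of $1+f^{-1/q}$ on
$(0,\infty)$. By (\ref{eq:w1}), $w_1(y)$ is then at most a multiple of
$y^{-1/q}e^{-cy/2}$, that is, of a gamma density of shape $1-1/q$. So $w_m$ is at
most a multiple of a gamma density of shape $m(1-1/q)$, which is bounded when the
shape is at least 1.
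\end{proof}

For completeness we note that the choice of $c$ in Theorem \ref{thm:main} is
always possible and unique. The mean $\ep Y=-(\log Z_c)'$ is continuous and
strictly decreasing in $c$. As $c\to0$ it tends to infinity, because
$Z_c\to\infty$ and the sets $\{f\leq y\}$ have finite length. As $c\to\infty$ it
tends to zero, because $Z_c\geq e^{-c\epsilon}|\{f\leq\epsilon\}|$ for every
$\epsilon>0$.

\section{Projection of Surfaces}\label{sec:proj}

We only need to project the single density $h_{n,t}$, and this can be done by
solving for the last coordinate.

\begin{lemma}\label{lem:proj}
Let $f\in\mathcal F$ and $1\leq k<n$, and suppose that $w_n(nt)<\infty$. Then
$h_{n,t}$ is well defined, and its projection by $\pi_{n,k}$ has density
$\rho\,g_{k,c}$, where
$$\rho(\vc{y})=\frac{w_{n-k}(nt-R_k(\vc{y}))}{w_n(nt)}.$$
\end{lemma}
\begin{proof}
Write $\vc{x}=(\vc{z},x_n)$, and discard the null set on which some coordinate is
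zero. The surface consists of $\kappa$ graphs $|x_n|=f^{-1}(nt-R_{n-1}(\vc{z}))$,
each with surface element $|\nabla R_n|\,d\vc{z}/f'(|x_n|)$. So surface measure
weighted by $1/|\nabla R_n|$ projects to $\kappa\,d\vc{z}/f'(|x_n|)$. By
(\ref{eq:w1}),
$$g_{n-1,c}(\vc{z})\,w_1(nt-R_{n-1}(\vc{z}))=g_{n,c}(\vc{x})\,\frac{\kappa}{f'(|x_n|)},$$
and $g_{n,c}$ is constant on $\Sn$. The projected measure therefore has density
proportional to the left side. Integrating out $z_{k+1},\dots,z_{n-1}$ gives
$g_{k,c}(\vc{y})\,w_{n-k}(nt-R_k(\vc{y}))$. The total mass is $w_n(nt)$, which is
positive because $w_1>0$ on $(0,\infty)$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:main}}
Let $\ep_h$ denote expectation under $h_{n,t}$. Put $L=p/h_{n,t}$ and
$\bar L(\vc{y})=\ep_h[L\mid\pi_{n,k}\vc{X}=\vc{y}]$. Since $w_{n-k}$ is bounded,
$w_n(nt)$ is finite, and Lemma \ref{lem:proj} gives
$p_{n,k,t}=\bar L\rho\,g_{k,c}$. Jensen's inequality for $x\log x$ gives
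$\ep_h[\bar L\log\bar L]\leq\ep_h[L\log L]=D(p\|h_{n,t})$. As $\ep_h\bar L=1$,
\begin{equation}\label{eq:reduce}
D(p_{n,k,t}\|g_{k,c})=\ep_h[\bar L\log(\bar L\rho)]
\leq D(p\|h_{n,t})+\log\esssup\rho,
\end{equation}
where the essential supremum is with respect to $g_{k,c}$. It is at most
$\|w_{n-k}\|_\infty/w_n(nt)$, because $R_k$ has a density.

Now apply Proposition \ref{prop:ratio} to $\xi=Y-t$, with $m=n-k$ and with $r$ the
least index for which $w_r$ is bounded. Here $u_j=w_j(\cdot+jt)$, so we obtain
(\ref{eq:main}). Lemma \ref{lem:class} supplies the third moment and the last
sentence of the theorem.
\end{proof}

\section{A converse}\label{sec:converse}

This section is not needed for the proof. It shows that nothing is lost in
(\ref{eq:reduce}), and that the restrictions in Theorem \ref{thm:main} belong to
the inequality itself.

The condition $n>C^2$ is the simplest. If $n<C^2$, the last term of (\ref{eq:main})
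is less than $-2$, so the right side is negative for $k=1$ and $p=h_{n,t}$. For the
other two restrictions we identify the best possible constant.

\begin{proposition}\label{prop:best}
Under the hypotheses of Lemma \ref{lem:proj}, the least $B\leq\infty$ such that
$D(p_{n,k,t}\|g_{k,c})\leq D(p\|h_{n,t})+B$ for all $p$ is
$$B=\log\esssup\rho=\log\esssup_{0<z<nt}\frac{w_{n-k}(z)}{w_n(nt)}.$$
\end{proposition}
\begin{proof}
The two suprema agree because $w_k>0$ on $(0,\infty)$, and this $B$ suffices by
(\ref{eq:reduce}). Conversely, take $0<s<\esssup\rho$. The event
$\{\rho(\pi_{n,k}\vc{X})>s\}$ has probability $\alpha>0$ under $h_{n,t}$. Let $p$
be $h_{n,t}$ conditioned on it. Then $D(p\|h_{n,t})=\log(1/\alpha)$, while
$p_{n,k,t}=\I(\rho>s)\rho\,g_{k,c}/\alpha$ gives
$D(p_{n,k,t}\|g_{k,c})\geq\log(s/\alpha)$.
\end{proof}

\begin{corollary}\label{cor:bounded}
Let $f\in\mathcal F$, $1\leq k<n$ and $t>f(a_2)$. If $w_{n-k}$ is unbounded, then
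$B=\infty$.
\end{corollary}
\begin{proof}
By (\ref{eq:w1}), $w_1$ is at most some $N<\infty$ on $(f(a_2),\infty)$. If $m$
numbers have sum $z>mf(a_2)$, one of them exceeds $f(a_2)$, so the convolution
integral gives $w_m(z)\leq mN$. Hence $w_n(nt)$ is finite, and $w_{n-k}$ must be
unbounded on $(0,(n-k)f(a_2)]\subset(0,nt)$.
\end{proof}

For instance, on the sphere $a_2$ may be taken arbitrarily small, so
(\ref{eq:main}) fails for $k=n-1$, whatever the values of $t$ and $C$.

Lemma 2.4 of \cite{johnson} asserts that a suitable $r$ exists for every
$f\in\mathcal F$. Its proof tacitly takes $f'$ to be bounded away from zero on
compact subsets of $(0,\infty)$. That is so when $f'$ is continuous, but it does
not follow from Definition \ref{def:f}.

\begin{example}
For $j\geq2$, let $s_j\geq0$ be continuous, with integral $4^{-j}$ and support in
$J_j=[1+2^{-j},1+2^{-j}+2^{-j^2}]$. Let $f$ be infinite on $(-\infty,0)$, with
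$f^{-1}(y)=y+\sum_j\int_0^y s_j$ for $y\geq0$. The sum is $O((y-1)^2)$ near $y=1$,
so $f^{-1}$ is differentiable everywhere and $f\in\mathcal F$. Since
$\pr(Y\in J_j)\geq e^{-2c}4^{-j}/Z_c$, the density $w_m$ gives mass at least
$(e^{-2c}4^{-j}/Z_c)^m$ to an interval of length $m2^{-j^2}$. Letting
$j\to\infty$, we see that no $w_m$ is bounded. By Corollary \ref{cor:bounded}, for
large $t$ we have $B=\infty$ for all $1\leq k<n$.
\end{example}

Finally we consider the dependence on $t$. If $f(x)=|x|^\beta$ with $\beta\geq1$,
on the line or the half-line, a change of $t$ only rescales $Y$. This leaves the
ratio in Proposition \ref{prop:ratio} unchanged, so one constant $C(f)$ serves for
all $t$. For general $f\in\mathcal F$ there is no such constant.

\begin{example}
Let $f(x)=e^x-1$ for $x\geq0$, with $f=\infty$ elsewhere. Then $f\in\mathcal F$ and
every $w_m$ is bounded. Fix $n\geq2$, take $k=1$, and let
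$A=\{x:t\leq f(x)\leq nt\}$. Every point of $\Sn$ has a coordinate in $A$, so by
symmetry $\int_A\rho\,g_{1,c}\geq1/n$. The interval $A$ starts at $\log(1+t)$ and
has length at most $\log n$. Since $g_{1,c}$ is a decreasing probability density
on $[0,\infty)$, we get $\int_Ag_{1,c}\leq\log n/\log(1+t)$. Hence
$$\esssup\rho\geq\frac{\log(1+t)}{n\log n},$$
and $B\to\infty$ as $t\to\infty$. So for any fixed $C$ and $n>C^2$, inequality
(\ref{eq:main}) fails for some $t$ and $p$.
\end{example}

\begin{thebibliography}{99}

\bibitem{barbour} A.D. Barbour, A. R\"ollin and N. Ross.
Error bounds in local limit theorems using Stein's method. arXiv:1707.05995.

\bibitem{bobkov} S.G. Bobkov and F. G\"otze.
Central limit theorem for R\'enyi divergence of infinite order. arXiv:2402.02259.

\bibitem{cancrini} N. Cancrini and S. Olla.
Ensemble dependence of fluctuations and the canonical/micro-canonical equivalence
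of ensembles. arXiv:1701.07705.

\bibitem{carlen} E.A. Carlen, M.C. Carvalho, J. Le Roux, M. Loss and C. Villani.
Entropy and chaos in the Kac model. arXiv:0808.3192.

\bibitem{df87} P. Diaconis and D. Freedman.
A dozen de Finetti-style results in search of a theory.
{\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 23} (1987), 397--423.

\bibitem{df88} P. Diaconis and D. Freedman.
Conditional limit theorems for exponential families and finite versions of
de Finetti's theorem. {\em J. Theoret. Probab.} {\bf 1} (1988), 381--410.

\bibitem{goldstein} L. Goldstein and G. Reinert.
Stein's method and the zero bias transformation with application to simple random
sampling. {\em Ann. Appl. Probab.} {\bf 7} (1997), 935--952.

\bibitem{johnson} O. Johnson.
Entropy and a generalisation of `Poincar\'e's Observation'.
arXiv:math/0201273 (2002).

\bibitem{johnston} S.G.G. Johnston and J. Prochno.
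A Maxwell principle for generalized Orlicz balls. arXiv:2012.11568.

\bibitem{khinchin} A.I. Khinchin.
{\em Mathematical Foundations of Statistical Mechanics}. (Dover, 1949).

\bibitem{rollin} A. R\"ollin and N. Ross.
Local limit theorems via Landau--Kolmogorov inequalities.
{\em Bernoulli} {\bf 21} (2015), 851--880.

\bibitem{xia} A. Xia.
A dichotomy for CLT in total variation. arXiv:1606.05700.

\end{thebibliography}

\end{document}
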